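# Exact Scheduling under Hard Deadlines for Continuous Fading Channels: A Tight Lower Bound on the Special Functions Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the per-slot problem of Ewaisha and Tepedelenlioğlu, in which a base station chooses which of $N$ real-time users to serve before a hard deadline, and at what powers. The powers are Lambert functions of a multiplier that is found by a search. We ask whether the optimal set of users can be found in a bounded number of steps instead. An algorithm may use exact real arithmetic, comparisons, simple roots of polynomials, and arbitrary analytic functions of at most $r$ variables. If $N\ge3$ and $N$ packets can fit in one slot below peak power, we prove that a bounded-step exact scheduler exists if and only if $r\ge N-1$. Thus three users already defeat every library of one-variable analytic functions, although such functions suffice for on-off channels. The proof shows that the decision boundary satisfies no equation built from functions of $N-2$ variables, even an implicit one. The bound concerns exact decisions in the worst case, not approximation or average complexity.

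## I. Introduction

Real-time (RT) traffic is useful only if its packets arrive by their deadlines. A base station (BS) carrying such traffic must decide before each slot which packets to send, and at what powers. It is natural to ask whether this decision can be computed in a number of steps known in advance.

Ewaisha and Tepedelenlioğlu [1]–[3] reduce the joint service of RT and non-real-time (NRT) users to a per-slot problem. For on-off channels they solve it explicitly [2], [3]. For continuous fading they express the RT powers through the Lambert function and a Lagrange multiplier [1]. Their Lambert-Strict algorithm searches for this multiplier once per candidate set. The same expression, again with a search, appears in edge computing [4]. One might hope to remove the search with a better formula, or at least to choose the set without computing the powers.

Impossibility results are known for resource allocation in the comparison and algebraic models [5], and for power-aware scheduling with arithmetic and radicals [6]. These models do not offer the Lambert function as an operation. Other results show that certain functions are not superpositions of one-variable analytic functions [7], [8]. Such results do not bound the cost of a decision, since a quantity with no formula may still be easy to compare with a threshold. The multiplier of [1] turns out to be an example.

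The nearest results we know are [9] and [10]. Gabrielov [9] constructs a set defined by exponential expressions whose projection has no quantifier-free description by such expressions. Randriambololona [10] uses a diagonal argument to obtain an analytic function whose graph cannot be defined from restricted analytic functions of fewer variables. Our lower bound is for an explicit set, definable from the exponential alone, and it holds against tests built from *all* analytic functions of a given number of variables.

Suppose that $N\ge3$ and that $N$ packets can fit in a slot below peak power. We prove the following.

- No algorithm using algebraic operations, comparisons and analytic functions of at most $N-2$ variables always finds an optimal set in a bounded number of steps. For suitable fixed queue values, this holds with the channel gains as the only input.
- Analytic functions of $N-1$ variables suffice for all gains and queue values, so the bound is tight.

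Our main tool is a theorem of Ax [11]. The use of differential algebra to exclude explicit solutions goes back to Liouville; see [12] and, for recent work, [13]. We also use the Taylor homomorphism and the Wronskian criterion [14], and the standard observation that a computation tree must test an equation of its decision boundary [15].

Section II gives the models and Section III formulates the problem. Section IV proves both bounds, Section V gives an example, and Section VI concludes.

## II. System Model

### A. Service Model

We consider one slot, of duration $T$, of the downlink in [1]. Each RT user $j\in\mathcal N=\{1,\dots,N\}$ has one packet of $L$ nats and a known gain $\gamma_j\in(0,\gamma_{\max}]$. At power $P_j\le P_{\max}$ its rate is $R_j=\log(1+P_j\gamma_j)$, and its packet takes $\mu_j=L/R_j$ seconds. Users are served one after another, and any remaining time goes to an NRT user. The parameters $T,L,P_{\max},\gamma_{\max}$ are fixed.

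The queues of [1] supply a debt $Y_j\ge0$ for each RT user, a power price $X\ge0$, and a reward $\Psi\ge0$ per second of NRT service. We have $\Psi=0$ whenever all NRT gains are below their water-filling cutoffs. The value of a set $\mathcal S\subseteq\mathcal N$ is

$$V(\mathcal S)=\max\ \sum_{j\in\mathcal S}\Big(Y_j-\frac{XP_j\mu_j}{T}\Big)+\Psi\Big(T-\sum_{j\in\mathcal S}\mu_j\Big). \tag{1}$$

The maximum is over $0<P_j\le P_{\max}$ with $\sum_{j\in\mathcal S}\mu_j\le T$, and it is $-\infty$ if no such powers exist. A set is *optimal* if it maximizes $V$.

### B. Computation Model

A *procedure of arity $r$* is a rooted tree, possibly infinite, whose leaves return subsets of $\mathcal N$. Every other node performs one of the following steps on exact real numbers.

1. Load an input or a constant, or add, subtract or multiply two earlier numbers.
2. Apply to earlier numbers $c_0,\dots,c_d$ an analytic function whose value is always a simple root of $c_0+c_1U+\dots+c_dU^d$. Any $d$ is allowed. This includes division.
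3. Apply any real-analytic function of at most $r$ variables to earlier numbers.
4. Branch according to whether an earlier number is negative, zero or positive.

Each function has an open domain, and the procedure never calls it outside that domain. Different nodes may use different functions, and these need not be computable. A *formula of arity $r$* is a finite sequence of steps of types 1–3.

Arity one already provides the exponential, logarithm, Lambert and gamma functions. Some regularity assumption is necessary, because every continuous function on a cube is a superposition of addition and continuous one-variable functions [16].

## III. Problem Formulation

We seek the least $r$ for which a finite procedure of arity $r$ always returns an optimal set. For the lower bound we assume

$$N\ge3,\qquad NL<T\log(1+P_{\max}\gamma_{\max}). \tag{2}$$

Put $\theta=T/L$, $a_j=1/\gamma_j$ and $y_j=\mu_j/L=1/R_j$. If the peak constraint is ignored, the least energy that delivers the packets of $\mathcal S$ is $L\mathcal E_{\mathcal S}(a)$. Here $\mathcal E_\emptyset=0$ and

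$$\mathcal E_{\mathcal S}(a)=\min\Big\{\sum_{j\in\mathcal S}a_jy_j(e^{1/y_j}-1):\ y_j>0,\ \sum_{j\in\mathcal S}y_j=\theta\Big\}.$$

Each summand is strictly convex, decreasing, and unbounded near zero. The minimizer is therefore the unique solution of

$$a_j\,g(R_j)=\nu\quad(j\in\mathcal S),\qquad\sum_{j\in\mathcal S}y_j=\theta,\qquad g(R)=(R-1)e^R+1. \tag{3}$$

Since $g^{-1}(s)=1+W_0((s-1)/e)$, this is the Lambert policy of [1], where $\nu$ is called $\tilde\phi$. The solution is analytic in $a$ by the implicit function theorem. The rates depend only on the ratios of the $a_j$, and $\mathcal E_{\mathcal S}$ is homogeneous of degree one.

Unless stated otherwise, $\nu,R_j,y_j$ refer to $\mathcal S=\mathcal N$, and $\mathcal E=\mathcal E_{\mathcal N}$. Put $E_j=e^{R_j}$ and $s_j=a_jR_jE_j$. Then (3) gives

$$\nu-a_j=s_j(1-y_j),\qquad a_jy_j(E_j-1)=s_j-\nu+a_j-\nu y_j, \tag{4}$$

$$\mathcal E=\sum_j(s_j+a_j)-(N+\theta)\nu. \tag{5}$$

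Let $\xi$ be a vector field and put $h_j=(\xi a_j)/a_j$. The envelope theorem and differentiation of (3) give

$$\xi\mathcal E=\sum_jh_j(s_j-\nu+a_j-\nu y_j), \tag{6}$$

$$s_j\,\xi R_j=\xi\nu-\nu h_j,\qquad\sum_jy_j^2\,\xi R_j=0. \tag{7}$$

Because $\sum_jy_j^2/s_j>0$, equations (7) determine $\xi\nu$ and the $\xi R_j$ rationally from the other quantities.

## IV. Proposed Lower Bound and Matching Algorithm

We proceed in three steps: i) we define an independence property, which polynomials have; ii) we show that functions of $N-2$ variables preserve it, so that no nonzero formula vanishes on the graph of $\mathcal E$; iii) we identify this graph with a decision boundary of (1). We then give a matching algorithm. In Sections IV-A to IV-D we assume $N\ge3$.

### A. An Independence Property

Normalize $a_N=1$ and introduce a new coordinate $z$. In the $N$-dimensional space with coordinates $x=(a_1,\dots,a_{N-1},z)$, let

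$$\Sigma=\{x:\ z=\mathcal E(a)\}.$$

Fix $x_0\in\Sigma$. Let $\mathcal O$ be the ring of analytic germs at $x_0$, and let $\mathcal M_\Sigma$ be the fraction field of the analytic germs on $\Sigma$ at $x_0$. Write $y=(y_1,\dots,y_{N-1})$, and let $U=(U_1,\dots,U_{N-1})$ be indeterminates.

Call a ring $A$ with $\mathbb R[x]\subseteq A\subseteq\mathcal O$ *free* if it is closed under partial derivatives and no nonzero $\Phi\in A[U]$ satisfies $\Phi(y)=0$ on $\Sigma$. In particular, no nonzero element of a free ring vanishes identically on $\Sigma$.

The map $a\mapsto(y_1,\dots,y_N)$ is a diffeomorphism onto the open simplex $\sum_j y_j=\theta$, with inverse $a_j=g(R_N)/g(R_j)$. Hence the denominators below are not identically zero, and on $\Sigma$ equations (4) and (5) give

$$\nu=\frac{z-\sum_ja_j+\sum_j\frac{a_j}{1-y_j}}{\sum_j\frac1{1-y_j}-N-\theta},\qquad s_j=\frac{\nu-a_j}{1-y_j},\qquad E_j=\frac{s_jy_j}{a_j}. \tag{8}$$

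**Lemma 1 (Ax).** *Let $F$ be a field of characteristic zero, $\mathfrak D$ a set of derivations of $F$, and $C$ their common field of constants. Let $d_1,\dots,d_n\in F$ be linearly independent over $\mathbb Q$ modulo $C$. Let $e_j\in F^\times$ satisfy $\delta e_j=e_j\,\delta d_j$ for all $\delta\in\mathfrak D$. If $C(d,e)\subseteq F'\subseteq F$ and $v_1,\dots,v_m\in F'$, then*

$$\operatorname{trdeg}_CF'\ge n+\operatorname{rank}(\delta v_i)_{\delta,i}.$$

*Proof.* For $F'=C(d,e)$ and $v=d$ this is [11, Theorem 3]. Adjoining a transcendental element increases the dimension of the span of the vectors $(\delta f)_\delta$, $f\in F'$, by at most one. Adjoining an algebraic element does not increase it. ∎

**Lemma 2.** *The ring $\mathbb R[x]$ is free.*

*Proof.* No nontrivial combination $\sum_j\lambda_j/y_j$ is constant on an open subset of the simplex. Lemma 1, applied to the partial derivatives on $\Sigma$, therefore shows that the $R_j$ and $E_j$ generate a field of transcendence degree at least $2N-1$ over $\mathbb R$. By (8), this field lies in the field generated by the $2N-1$ functions $x,y$ on $\Sigma$. These functions are thus algebraically independent. ∎

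### B. Derivatives of the Optimal Rates

Let $A$ be free, with fraction field $K$. Restriction embeds $K$ in $\mathcal M_\Sigma$, and $M=K(y)$ is a rational function field over $K$ in $N-1$ variables. By (8), $M$ contains $\nu,s_j,R_j,E_j$.

A *vector field over $K$* is a $K$-linear combination of the partial derivatives in $x$. For such a $\xi$, and a given $\lambda\in\mathbb Z^N$, define

$$\sigma(\xi)=\xi(\mathcal E-z)\big|_\Sigma,\qquad\rho(\xi)=\sum_j\lambda_j\,\xi R_j\big|_\Sigma.$$

Both are $K$-linear in $\xi$, and by (6) and (7) both lie in $M$.

**Lemma 3.** *We have $\sigma(\xi)\ne0$ for $\xi\ne0$. Let $\xi_1,\xi_2$ be commuting, linearly independent vector fields over $K$, and put $t=-\sigma(\xi_1)/\sigma(\xi_2)$. Then $t\notin K$, and for every $\lambda\in\mathbb Z^N\setminus\{0\}$ the element $\rho(\xi_1)+t\rho(\xi_2)$ is transcendental over $K(t)$.*

*Proof.* **Step 1: two limits.** Select two users. Since (6)–(8) are symmetric, we may call them 1 and 2. Use $y_1,y_3,\dots,y_N$ as independent generators of $M$ over $K$, so that

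$$y_2=\eta-y_1,\qquad\eta=\theta-\sum_{j\ge3}y_j.$$

All limits below are formal limits of rational functions. A bar denotes the limit as $y_1\to\infty$.

The limit $\bar\nu$ is given by (8) with the fractions involving $y_1$ and $y_2$ deleted. It takes the value $a_3$ at $y_3=1$. The $a_j$ are distinct nonzero elements of $K$, so $\bar\nu\notin\{0,a_1,a_2\}$.

For $j\ge3$, let $\nu_j$ be the limit of $\bar\nu$ as $y_j\to\infty$. It is obtained by also deleting the fractions involving $y_j$. Extend $\partial_z$ from $K$ to $M$ by $\partial_zy_i=0$. Then (8) shows that $\partial_z\nu_j\neq0$. Hence

$$\nu_j\text{ is transcendental over }K_0=\{f\in K:\partial_zf=0\}. \tag{9}$$

Polynomials over $K$ in $\nu,s_1,\dots,s_N$ stay finite under these two successive limits. We use $H_1,H_2$ to denote such polynomials.

**Step 2: expansions.** For a vector field $\xi$ over $K$, write uniquely

$$h_j=\kappa a_j+c+k_j,\qquad\lambda_j=\alpha a_j+\beta+l_j,\qquad k_1=k_2=l_1=l_2=0.$$

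Thus $\kappa\ne0$ exactly when $h_1\ne h_2$, and $\alpha\neq0$ exactly when $\lambda_1\ne\lambda_2$. Also $\alpha,\beta,l_j\in K_0$. By (6),

$$\sigma(\xi)=-\kappa\nu\sum_ja_jy_j-\nu\sum_jk_jy_j+H_1=-\kappa\bar\nu(a_1-a_2)y_1+O(1). \tag{10}$$

If two of the $h_j$ differ, selecting those two users shows that $\sigma(\xi)\ne0$. Otherwise all $h_j$ vanish, because one $a_j$ is constant, and then $\sigma(\xi)=-\xi z$. This proves the first claim. It also gives $t\notin K$, since otherwise $\sigma(\xi_1+t\xi_2)=0$.

Put $w=\xi\nu-c\nu-\kappa\nu^2$. By (4) and (7),

$$\xi R_j=\kappa\nu(1-y_j)+\frac{w-\nu k_j}{s_j}. \tag{11}$$

We have $y_1^3+y_2^3=3\eta y_1^2+O(y_1)$ and $y_1^2+y_2^2=2y_1^2+O(y_1)$. The second equation of (7) therefore gives

$$w\sum_j\frac{y_j^2}{s_j}=\kappa\nu\sum_jy_j^2(y_j-1)+\nu\sum_j\frac{k_jy_j^2}{s_j}=\kappa\bar\nu(3\eta-2)y_1^2+O(y_1).$$

Let $\Lambda=(\bar\nu-a_2)^{-1}-(\bar\nu-a_1)^{-1}$, which is nonzero. From $1/s_j=(1-y_j)/(\nu-a_j)$ we obtain

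$$\sum_j\frac{y_j^2}{s_j}=\Lambda y_1^3+O(y_1^2),\qquad\sum_j\frac{\lambda_j}{s_j}=\Lambda(\alpha\bar\nu+\beta)y_1+O(1).$$

Consequently

$$w\sum_j\frac{\lambda_j}{s_j}\ \longrightarrow\ \kappa\bar\nu(3\eta-2)(\alpha\bar\nu+\beta). \tag{12}$$

Define $\chi(\xi)=\rho(\xi)-\alpha\sigma(\xi)$. When we substitute (10) and (11), the terms in $\sum_ja_jy_j$ cancel, leaving

$$\chi(\xi)=w\sum_j\frac{\lambda_j}{s_j}-\kappa\nu\sum_{j\ge3}l_jy_j+\nu\sum_{j\ge3}k_j\Big(\alpha y_j-\frac{\lambda_j}{s_j}\Big)+H_2.$$

By (12), the limit $\bar\chi(\xi)$ is finite. For each $j\ge3$,

$$\lim_{y_j\to\infty}\frac{\bar\chi(\xi)}{y_j}=\nu_j\left[\frac{k_j(\alpha\nu_j+\beta+l_j)}{\nu_j-a_j}-\kappa(3\alpha\nu_j+3\beta+l_j)\right].$$

Thus $\bar\chi(\xi)\in K$ implies

$$k_j(\alpha\nu_j+\beta+l_j)=\kappa(\nu_j-a_j)(3\alpha\nu_j+3\beta+l_j)\qquad(j\ge3). \tag{13}$$

**Step 3: contradiction.** Suppose that $\rho(\xi_1)+t\rho(\xi_2)$ is algebraic over $K(t)$. Let $\Pi$ be the $K$-span of $\xi_1,\xi_2$. It is closed under Lie brackets. A change of basis of $\Pi$ preserves $K(t)$ and multiplies $\xi_1+t\xi_2$ by a nonzero element of $K(t)$. The supposition therefore holds for every basis.

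The space $\Pi$ is two-dimensional, so some difference $h_i-h_j$ is not identically zero on it. If $\lambda$ is not a constant vector, we can also arrange $\lambda_i\ne\lambda_j$. Indeed, if $\lambda_i=\lambda_j\ne\lambda_m$, then one of the pairs $(i,m)$ and $(j,m)$ works. Take the resulting pair as users 1 and 2. Then

$$\text{either }\alpha\ne0,\quad\text{or }\alpha=0,\ \beta\ne0\text{ and all }l_j=0. \tag{14}$$

Choose a basis in which $\xi_1$ has $\kappa=0$ and $\xi_2$ has $\kappa\neq0$. By (10), $\bar t=0$.

Any $f\in M$ that is algebraic over $K(t)$ and has a finite limit satisfies $\bar f\in K$. To see this, take a polynomial relation $Q(t,f)=0$ over $K$ with $Q$ not divisible by its first variable. Then $Q(0,\bar f)=0$ is a nontrivial equation, and $K$ is algebraically closed in $K(y_3,\dots,y_N)$.

Apply this to $\rho(\xi_1)+t\rho(\xi_2)=\chi(\xi_1)+t\chi(\xi_2)$. We get $\bar\chi(\xi_1)\in K$, so (13) holds for $\xi_1$ with $\kappa=0$. By (9) and (14), $\alpha\nu_j+\beta+l_j\ne0$. Hence all $k_j$ vanish and all $h_j$ are equal. This means that $\xi_1$ is a multiple of $\partial_z$.

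We may now take $\xi_1=\partial_z$ and normalize $\xi_2$ so that $\xi_2z=0$ and $\xi_2a_i=1$ for some $i$. The bracket $[\partial_z,\xi_2]$ lies in $\Pi$ and annihilates both $z$ and $a_i$, so it is zero. The coefficients of $\xi_2$, and hence its $\kappa$ and $k_j$, therefore lie in $K_0$.

In this basis $\rho(\xi_1)=0$ and $t=1/\sigma(\xi_2)$. Thus $\rho(\xi_2)$ and $\chi(\xi_2)$ are algebraic over $K(t)$, and (13) holds for $\xi_2$, with $\kappa\ne0$. By (9), it is a polynomial identity in $\nu_j$. Its quadratic coefficient gives $\alpha=0$. Then (14) gives $l_j=0$ and $\beta\ne0$, whereas the linear coefficient gives $3\kappa\beta=0$. This is a contradiction. ∎

### C. No Implicit Equation for the Minimum Energy

A function of $N-2$ quantities is constant along surfaces in $x$-space, and these surfaces cut $\Sigma$ in curves. The next lemma shows that no element of $M\setminus K$ is constant along such curves.

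**Lemma 4.** *Let $\xi_1,\xi_2,t$ be as in Lemma 3. Then $D=\xi_1+t\xi_2$ is a derivation of $\mathcal M_\Sigma$ that preserves $M$. Its constants in $M$ form the field*

$$K_1=\{f\in K:\ \xi_1f=\xi_2f=0\}.$$

*Proof.* By the choice of $t$, the vector field $D$ is tangent to $\Sigma$. It preserves $M$ by (7). Since $t\notin K$, its constants in $K$ are exactly $K_1$. Suppose that $Df_0=0$ for some $f_0\in M\setminus K$.

Consider the Taylor homomorphism $\tau:M\to M[[\varepsilon]]$ and the series $\omega$ given by

$$\tau(f)=\sum_{i\ge0}\frac{D^if}{i!}\,\varepsilon^i,\qquad\omega=\int_0^\varepsilon\tau(t)\,d\varepsilon=t\varepsilon+O(\varepsilon^2).$$

For $f\in K$ we have

$$\tau(f)=\sum_{i,m\ge0}\frac{\xi_1^i\xi_2^mf}{i!\,m!}\,\varepsilon^i\omega^m. \tag{15}$$

Indeed, regard either side as a map $G$ on $K$. It has constant term $f$ and satisfies $\frac{d}{d\varepsilon}G(f)=G(\xi_1f)+\tau(t)G(\xi_2f)$. For the right side this uses $\xi_1\xi_2=\xi_2\xi_1$. These two properties determine all coefficients by induction.

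Let $\nabla=(\partial/\partial y_1,\dots,\partial/\partial y_{N-1})$ be the gradient of $M$ over $K$, acting coefficientwise on $F=M((\varepsilon))$. Since $t\notin K$, we have $\nabla\omega\ne0$. Let $\mathfrak D$ be the space of $F$-linear combinations of these $N-1$ derivations that annihilate $\omega$. It has dimension $N-2$, and its field of constants is

$$C=\{f\in F:\ \nabla f\text{ is a multiple of }\nabla\omega\}.$$

This field contains $K$. It also contains $\tau(K)$, because (15) gives $\nabla\tau(f)=\tau(\xi_2f)\nabla\omega$ for $f\in K$.

Put $d_j=\tau(R_j)-R_j$ and $e_j=\tau(E_j)/E_j$. From $DE_j=E_jDR_j$ we get $e_j=\exp d_j$ as formal series. Hence $\delta e_j=e_j\,\delta d_j$ for all $\delta\in\mathfrak D$. All these elements lie in $F'=C(y,\tau(y))$.

Suppose the $d_j$ were linearly independent over $\mathbb Q$ modulo $C$. Lemma 1 with $v=y$ would give $\operatorname{trdeg}_CF'\ge N+(N-2)$. The $2N-2$ elements $y,\tau(y)$ would then be algebraically independent over $C$. This is impossible, because $f_0=\tau(f_0)$ equates a nonconstant rational function of $y$ over $K$ with a rational function of $\tau(y)$ over $\tau(K)$.

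Therefore $\sum_j\lambda_jd_j\in C$ for some nonzero $\lambda\in\mathbb Z^N$. Equivalently, $\nabla(\sum_j\lambda_jd_j)\wedge\nabla\omega=0$. The coefficient of $\varepsilon^2$ gives

$$\nabla\Big(\sum_j\lambda_jDR_j\Big)\wedge\nabla t=0.$$

By the Jacobian criterion, $\sum_j\lambda_jDR_j=\rho(\xi_1)+t\rho(\xi_2)$ is algebraic over $K(t)$. This contradicts Lemma 3. ∎

**Theorem 1.** *Let $N\ge3$, $\theta>0$ and $x_0\in\Sigma$. If a formula of arity $N-2$ in $x$ is defined at $x_0$ and vanishes on $\Sigma$ near $x_0$, then it vanishes on a full neighborhood of $x_0$.*

*Proof.* We show that all the functions computed by the formula lie in a free ring. We start from Lemma 2 and enlarge the current free ring $A$ one step at a time. Steps of type 1 stay in $A$.

For a step of type 2, let $f$ be a simple root of a polynomial $Q$ over $A$. The ring $A'=A[f,1/Q'(f)]$ is closed under partial derivatives. The domain $A'[U]$ is algebraic over $A[U]$, so each of its nonzero elements divides a nonzero element of $A[U]$. Hence $A'$ is free.

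For a step of type 3, let the new function be $G(u_1,\dots,u_r)$, with $u_i\in A$ and $r\le N-2$. Obtain $A'$ by adjoining to $A$ the values at $u$ of $G$ and all its partial derivatives. By the chain rule, $A'$ is closed under partial derivatives.

Choose a maximal independent family among the differentials $du_i$, and complete it to a basis with differentials of coordinates. At least two coordinates are needed. Let $\xi_1,\xi_2$ be the members of the dual basis corresponding to two of them. These are independent vector fields over $K$ that annihilate every $u_i$. They commute, because their bracket annihilates all $N$ functions of the basis. Lemma 4 therefore applies.

Suppose $\Phi\in A'[U]$ satisfies $\Phi(y)=0$ on $\Sigma$. Write $\Phi=\sum_ib_i\Phi_i$, where $\Phi_i\in A[U]$ and $\xi_1b_i=\xi_2b_i=0$. After replacing the $b_i$ by $K_1$-linear combinations of them, we may assume that the $\Phi_i$ are linearly independent over $K_1$. The new $b_i$ have denominators in $A\setminus\{0\}$, so they still restrict to $\Sigma$. Their restrictions are constants of $D$.

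Since $A$ is free, the elements $\Phi_i(y)\in M$ are linearly independent over $K_1$. By Lemma 4, their Wronskian with respect to $D$ is nonzero. Applying powers of $D$ to $\sum_ib_i\Phi_i(y)=0$ then shows that every $b_i$ vanishes on $\Sigma$.

Finally, $\sigma(\xi_2)\ne0$, so $\xi_2$ is transverse to $\Sigma$ at a generic point. Each $b_i$ is constant along the integral curves of $\xi_2$. It therefore vanishes on an open set, and so it is zero. Thus $\Phi=0$, and $A'$ is free. ∎

### D. Lower Bound for the Per-Slot Problem

**Theorem 2.** *Assume (2), let $\Psi=0$, and fix any positive debts $Y_1,\dots,Y_N$. There is a nonempty open set of prices $X>0$, each with the following property. For every procedure of arity $N-2$ and every $n$, there is a nonempty open set of gain vectors on which the procedure either takes more than $n$ steps or returns a non-optimal set.*

*Proof.* Let $\Gamma\subset(0,\gamma_{\max})^N$ be the set of gains for which the solution of (3) with $\mathcal S=\mathcal N$ has all powers below $P_{\max}$. It is open. By (2), it contains the vectors with equal gains close to $\gamma_{\max}$.

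Removing users lowers $\nu$, and hence lowers the remaining powers. On $\Gamma$ we therefore have

$$V(\mathcal S)=\sum_{j\in\mathcal S}Y_j-\frac X\theta\,\mathcal E_{\mathcal S}(a)\qquad\text{for all }\mathcal S.$$

Also $\mathcal E_{\mathcal S}<\mathcal E$ for $\mathcal S\neq\mathcal N$. Define

$$X^*(\gamma)=\min_{\mathcal S\subsetneq\mathcal N}\frac{\theta\sum_{j\notin\mathcal S}Y_j}{\mathcal E(a)-\mathcal E_{\mathcal S}(a)}. \tag{16}$$

The set $\mathcal N$ is the unique optimum when $X<X^*(\gamma)$, and it is not optimal when $X>X^*(\gamma)$. The function $X^*$ is positive, continuous and homogeneous of degree one, so $X^*(\Gamma)$ is open. Fix $X=X^*(\gamma^0)$ with $\gamma^0\in\Gamma$.

The minimizers in (16) depend only on the gain ratios, and each of the finitely many $\mathcal S$ is a minimizer on a closed set of ratios. These closed sets cover all ratios, so their interiors have dense union. Move the ratios of $\gamma^0$ slightly, and rescale to keep $X^*(\gamma^0)=X$. We may thus assume that one set $\mathcal S$ attains the minimum throughout a neighborhood of $\gamma^0$.

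Put $c=\theta\sum_{j\notin\mathcal S}Y_j/X$, and use the coordinates

$$\tilde a_j=a_j/a_N,\qquad z=c/a_N+\mathcal E_{\mathcal S}(\tilde a).$$

The inverse map has $a_N=c/(z-\mathcal E_{\mathcal S}(\tilde a))$. By homogeneity, $\mathcal E_{\mathcal S}$ is zero or is one $\tilde a_j$ times an analytic function of at most $N-2$ ratios. The gains are therefore formulas of arity $N-2$ in the new coordinates.

In these coordinates the decision boundary is $\Sigma=\{z=\mathcal E(\tilde a)\}$. Near $\gamma^0$, the set $\mathcal N$ is the unique optimum on one side of $\Sigma$ and is not optimal on the other.

Now follow the procedure from its root. We maintain a ball, centered on $\Sigma$, in which all inputs have followed the same path. Computation steps preserve this property. At a branching step, the tested number is given by a formula $f$ of arity $N-2$. If $f$ vanishes on the ball, all inputs take the same branch. Otherwise, by Theorem 1, $f$ is nonzero at some point of $\Sigma$ in the ball. We pass to a smaller ball around that point, on which $f$ has constant sign.

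If no leaf is reached within $n$ steps, the last ball is the required open set. If a leaf is reached, the same set is returned on both sides of $\Sigma$, and it is not optimal on at least one of them. ∎

If the gains have a positive joint density, the open set in Theorem 2 has positive probability. The theorem also allows the procedure to be designed for the given queue values.

**Corollary 1.** *Let $N\ge3$. On no nonempty open set of gains is the multiplier $\nu$ of (3) with $\mathcal S=\mathcal N$, or any one of the corresponding powers, given by a formula of arity $N-2$.*

*Proof.* A formula for $P_j$ gives one for $\nu=a_jg(\log(1+P_j\gamma_j))$. A formula for $\nu$ gives formulas for all $R_j=g^{-1}(\nu/a_j)$, and hence for $\mathcal E$. After fixing $a_N$ and rescaling, the formula $z-\mathcal E$ would contradict Theorem 1. ∎

The corollary alone would not imply Theorem 2. For example, whether $\nu$ exceeds a given $c>0$ is decided with arity one, by testing whether $\sum_j1/g^{-1}(c\gamma_j)>\theta$. Theorem 1 excludes every such shortcut for the energy.

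### E. A Matching Algorithm

**Theorem 3.** *For $N\ge2$ there is a finite procedure of arity $N-1$ that returns an optimal set for every input $(\gamma,Y,X,\Psi)$.*

*Proof.* It suffices to compute $V(\mathcal S)$ for each nonempty $\mathcal S$. Let $\hat R_j=\log(1+P_{\max}\gamma_j)$. The set is infeasible if $\sum_{j\in\mathcal S}1/\hat R_j>\theta$. If it is feasible and $X=0$, the rates $\hat R_j$ are optimal.

For a feasible set and $X>0$, put

$$\nu_0=\frac{\Psi T}{X},\qquad R_j(\nu)=\min\{g^{-1}(\gamma_j\nu),\hat R_j\},\qquad H(\nu)=\sum_{j\in\mathcal S}\frac1{R_j(\nu)}.$$

Problem (1) is a convex program in the durations. As in [1], its optimality conditions are met by the rates $R_j(\nu)$ when $\nu\ge\nu_0$ and $H(\nu)\le\theta$, with equality in the latter if $\nu>\nu_0$. If $\nu_0>0$ and $H(\nu_0)\le\theta$, take $\nu=\nu_0$.

Otherwise we need $H(\nu)=\theta$. Let $\hat\nu_j=a_jg(\hat R_j)$. The function $H$ is strictly decreasing up to $\max_{j\in\mathcal S}\hat\nu_j$ and constant afterwards. Hence user $j$ is at peak power exactly when $H(\hat\nu_j)\ge\theta$. So far we have used only one-variable functions.

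The remaining $m$ users, if any, solve (3) with $\theta$ replaced by the normalized time $\theta'$ left by the users at peak power. Their rates are analytic functions of $\theta'$ and $m-1$ gain ratios. If $m<N$, these are at most $N-1$ variables. If $m=N$, then $\theta'=\theta$ is a constant, and there are again $N-1$ variables. ∎

If the gains take only finitely many values, the functions in the last paragraph are needed at finitely many points and can be replaced by stored constants. Arity one then suffices for every $N$. The obstruction is thus specific to continuous fading.

## V. Example

Take the simulation parameters of [1], namely $L=1$, $T=5$ and $P_{\max}=20$, and let $\gamma_{\max}>1$. Since $5\log21>15$, condition (2) holds for $3\le N\le15$. For each such $N$ the least arity is exactly $N-1$.

Now let $N=3$, with all debts equal to $Y>0$ and $\Psi=0$. At $\gamma=(1,1,1)\in\Gamma$, a set of $m$ users has $\mathcal E_{\mathcal S}=5(e^{m/5}-1)$. Equation (16) gives

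$$X^*=\frac{Y}{e^{3/5}-e^{2/5}}\approx3.03\,Y.$$

At this price, and for gains near $(1,1,1)$, the BS must choose between serving all three users and dropping one. No bounded number of algebraic operations, comparisons and one-variable analytic functions always makes this choice correctly.

## VI. Conclusions

We determined how far the Lambert solution of [1] can be made explicit. When $N\ge3$ packets can fit in a slot below peak power, exact scheduling in a bounded number of analytic steps requires special functions of $N-1$ variables, and such functions suffice. With fewer variables, some form of unbounded iteration is necessary, even if only the scheduled set is wanted. The result does not limit approximate scheduling or average running time. We leave open how quickly the number of steps must grow as the gains approach the decision boundary.
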